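# The Price of Hierarchy in Multi-Index Regression with Normal and Elliptical Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether directions in $\mathbb R^d$, $d\ge3$, can be ordered so that, for every $k\le K$, the first $k$ give nearly the smallest mean squared approximation error of any $k$-index model. Joint projective directions need not do so. For normal covariates a suitable ordering is always within a factor 4, which is the best constant valid for all $d$. Over elliptically symmetric covariates the worst-case factor is of exact order $d/(d-2K+1)$ when $K\le d/2$, and is infinite when $K>d/2$.

**Keywords:** dimension reduction, elliptical symmetry, joint projective directions, multi-index model, nested subspaces

## 1. Introduction

Let $Y$ be a square integrable response, let $\mathbf X\in\mathbb R^d$, $d\ge3$, be a vector of covariates, and write $\mu(\mathbf X)=E(Y|\mathbf X)$. The multi-index (MI) model of order $k$ takes the form

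$$\mu(\mathbf X)=g(\mathbf B^T\mathbf X),\tag{1}$$

where $\mathbf B$ is a $d\times k$ matrix. The smallest column space $\mathcal M(\mathbf B)$ for which (1) holds, when there is one, is the central mean subspace of Cook and Li (2002). Whether or not (1) holds, one can look for the $k$ directions that predict $Y$ best. Unlike principal components, the solutions for different $k$ need not be nested.

The projection pursuit multi-index (PPMI) models of Akritas (2016) are nested by construction. They are built from the joint projective directions $\boldsymbol\vartheta_1,\boldsymbol\vartheta_2,\ldots$, where $\boldsymbol\vartheta_k$ minimizes

$$E\big[(Y-E(Y|\boldsymbol\vartheta_1^T\mathbf X,\ldots,\boldsymbol\vartheta_{k-1}^T\mathbf X,\mathbf b^T\mathbf X))^2\big]\tag{2}$$

over $\mathbf b$. One motivation given for this ordering is that its first $k$ directions should explain as much variability as any competing $k$ directions. An ordering with this property would rank the directions once, and leave the choice of order for later.

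This raises a question that does not depend on the rule (2). *Is there any ordering of directions whose initial segments are all nearly optimal, and how much accuracy must be given up to have one?* Borrowing a term from clustering, we call the unavoidable factor in approximation error the price of hierarchy.

We first show that the rule (2) has no such guarantee. We then find the worst-case price in the two settings of Akritas (2016), with no assumption on $\mu$ beyond square integrability. For normal covariates its supremum over all dimensions is exactly 4, and it is exactly $e$ if errors are averaged over the orders. For elliptically symmetric covariates there is a threshold at half the dimension. The price of ordering $K$ directions is bounded independently of $d$ when $K/d$ stays below a constant less than $1/2$. It reaches order $d$ at $K=\lfloor d/2\rfloor$, and has no finite bound beyond that. All results concern population quantities.

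## 2. Hierarchies and Their Price

For a subspace $S\subset\mathbb R^d$, let $P_S$ be the orthogonal projection on $S$ and set $\mathbf X_S=P_S\mathbf X$. Define

$$R(S)=E\big[(\mu(\mathbf X)-E(Y|\mathbf X_S))^2\big],\qquad r_k=\inf_{\dim S=k}R(S).$$

Thus $r_1\ge\cdots\ge r_d=0$, and $r_k$ is the error of the best MI approximation of order $k$. The prediction error of $E(Y|\mathbf X_S)$ exceeds $R(S)$ by the constant $E(Y-\mu(\mathbf X))^2$. Hence our upper bounds also hold for prediction errors. So do our lower bounds, since they use $Y=\mu(\mathbf X)$.

**Definition 1.** A *hierarchy of order $K$* is a sequence of subspaces $S_1\subset\cdots\subset S_K$ with $\dim S_k=k$. Its *price* is the smallest $C\ge1$ such that

$$R(S_k)\le C\,r_k,\qquad k=1,\ldots,K,$$

and is $\infty$ if there is no such $C$. The infimum of the price over all hierarchies of order $K$ is denoted by $\rho_K(Y,\mathbf X)$.

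The joint projective directions generate the hierarchy $S_k=\mathcal M(\boldsymbol\vartheta_1,\ldots,\boldsymbol\vartheta_k)$. Its price can be arbitrarily large, and allowing it extra directions does not help.

**Proposition 2.1.** *Let $\mathbf X\sim N_d(\mathbf 0,\mathbf I)$, $d\ge3$, and $0<\epsilon<1$. There is a polynomial $\mu$ such that two directions explain more than a fraction $1-\epsilon$ of $\operatorname{Var}\mu(\mathbf X)$, while every choice of the first $d-1$ joint projective directions explains less than a fraction $\epsilon$.*

A good hierarchy nevertheless exists.

**Theorem 1.** *Let $\mathbf X$ be normal with positive definite covariance matrix, and let $EY^2<\infty$.*

1. *There is a hierarchy of order $d$ with $R(S_k)\le4r_k$ for all $k$.*
2. *For any weights $w_k\ge0$ there is a hierarchy of order $d$ with $\sum_kw_kR(S_k)\le e\sum_kw_kr_k$.*
3. *Neither 4 nor $e$ can be replaced by a smaller constant valid for all $d$, even if $\mu$ is required to be a polynomial.*

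We call $\mathbf X$ elliptically symmetric if it is an invertible affine image of a random vector whose distribution is invariant under all orthogonal matrices. Let $\rho(d,K)$ be the supremum of $\rho_K(Y,\mathbf X)$ over all such $\mathbf X$ in $\mathbb R^d$ and all square integrable $Y$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $d\ge3$ and $1\le K\le d/2$,*

$$c\,\frac{d}{d-2K+1}\;\le\;\rho(d,K)\;\le\;2304\,\frac{d}{d-2K+1}.\tag{3}$$

*For $d/2<K\le d$, we have $\rho(d,K)=\infty$.*

The proof gives a hierarchy that satisfies the upper bound, and uses no moment assumption on $\mathbf X$. The examples for the lower bounds have bounded responses and covariates with moments of all orders.

**Corollary 2.1.** *Suppose the central mean subspace exists and has dimension $K\ge1$. If $\mathbf X$ is nondegenerate normal, this subspace has a basis $\boldsymbol\beta_1,\ldots,\boldsymbol\beta_K$ such that*

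$$R(\mathcal M(\boldsymbol\beta_1,\ldots,\boldsymbol\beta_k))\le4r_k,\qquad k=1,\ldots,K.$$

*If $\mathbf X$ is elliptically symmetric and $K\le d/2$, the same holds with 4 replaced by the upper bound in (3).*

Indeed, $r_K=0$ forces $R(S_K)=0$ in any hierarchy of finite price. Then $S_K$ contains the central mean subspace and has the same dimension.

**Remark 2.1.** Theorem 1 of Akritas (2016) assumes that all projective directions are unique. We neither make this assumption nor use that theorem. In the elliptical examples of Section 4.3, taken with $K=d-1$, every first projective direction lies outside the central mean subspace.

## 3. Proofs of Theorem 1 and Proposition 2.1

Replacing $\mathbf X$ by an invertible affine image induces a bijection of subspaces that preserves dimensions, inclusions and $R$. We may therefore assume that $\mathbf X\sim N_d(\mathbf 0,\mathbf I)$ in this section, and that $\mathbf X$ is spherically symmetric in the next.

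Write $\|\cdot\|$ for the norm of $L^2(\mathbf X)$ and $|\cdot|$ for the Euclidean norm. For orthogonal $\mathbf O$, the map $f\mapsto f\circ\mathbf O$ is an isometry of $L^2(\mathbf X)$, and $f\circ\mathbf O$ depends continuously on $\mathbf O$. It follows that $R$ is continuous on the compact set of $k$-dimensional subspaces. Fix a minimizer $T_k$, so that $R(T_k)=r_k$.

### 3.1. Upper bounds

**Lemma 1.** *If $\mathbf X\sim N_d(\mathbf 0,\mathbf I)$, then $R(P_ST)\le R(S)+R(T)$ for all subspaces $S$ and $T$.*

*Proof.* Let $h=E(Y|\mathbf X_T)$. We have $\mathbf X_T=P_T\mathbf X_S+P_T\mathbf X_{S^\perp}$, and $\mathbf X_{S^\perp}$ is independent of $\mathbf X_S$. Hence $E(h|\mathbf X_S)$ is a function of $P_TP_S\mathbf X$, and so of the projection of $\mathbf X$ on $P_ST$. By orthogonality,

$$R(P_ST)\le\|\mu-E(h|\mathbf X_S)\|^2=R(S)+\|E(\mu-h|\mathbf X_S)\|^2\le R(S)+R(T).\qquad\square$$

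We combine Lemma 1 with the rounding scheme of Lin et al. (2010). Fix $a>1$ and $\xi\in[0,1)$. Round each positive $r_k$ up to the nearest number $u(k)$ of the form $a^{j+\xi}$, $j\in\mathbb Z$, and set $u(k)=0$ if $r_k=0$. Let $u_1<\cdots<u_n$ be the distinct rounded values, and let $k_i$ be the smallest $k$ with $u(k)=u_i$. Then $k_1>\cdots>k_n=1$.

Set $S_{k_1}=T_{k_1}$. For $i\ge2$, let $S_{k_i}$ be a $k_i$-dimensional subspace of $S_{k_{i-1}}$ that contains $P_{S_{k_{i-1}}}T_{k_i}$. Complete this chain to a hierarchy in any way. If $u(k)=u_i$, then $S_k\supset S_{k_i}$, and Lemma 1 gives

$$R(S_k)\le u_1+\cdots+u_i\le\frac{a}{a-1}\,u(k).\tag{4}$$

Taking $a=2$ proves part 1, because then $u(k)\le2r_k$.

For part 2 take $a=e$. The average of $u(k)$ over $\xi\in[0,1)$ is $(e-1)r_k$, so the average of the right side of (4) is $er_k$. Some value of $\xi$ therefore gives the stated weighted bound.

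### 3.2. A family of polynomials

Let $H_n$ be the monic Hermite polynomials, orthogonal under $N(0,1)$ with squared norms $n!$. We use two standard facts (Janson, 1997). First, the Wiener chaoses of different degrees are orthogonal, and $E(\cdot|\mathbf X_S)$ maps each into itself. Second, $E(H_n(Z)|Z')=\tau^nH_n(Z')$ for jointly normal standard variables with correlation $\tau$.

For a $p$-dimensional subspace $V$ with orthonormal basis $\mathbf e_1,\ldots,\mathbf e_p$, let $\chi_{V,m}$ be the positive multiple of

$$\sum_{a_1+\cdots+a_p=m}\ \prod_{i=1}^p\frac{H_{2a_i}(\mathbf e_i^T\mathbf x)}{a_i!}\tag{5}$$

that has norm 1. It lies in the chaos of degree $2m$. The sum (5) equals $e^{-\Delta/2}|\mathbf x_V|^{2m}/m!$, where $\Delta$ is the Laplacian, so it does not depend on the basis.

**Lemma 2.** *For fixed $p$ and $\delta\in(0,1]$ there are numbers $\epsilon_m\to0$ with the following property. If $S^\perp$ contains a unit vector $\mathbf v$ with $|P_V\mathbf v|\ge\delta$, then $\|E(\chi_{V,m}|\mathbf X_S)\|^2\le\epsilon_m$.*

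*Proof.* It suffices to take $S=\mathbf v^\perp$. Choose the basis so that $P_V\mathbf v=t\mathbf e_1$ with $t\ge\delta$. Then $\mathbf e_2,\ldots,\mathbf e_p$ lie in $S$, and $P_S\mathbf e_1$ is orthogonal to them and has squared length $1-t^2$. Conditioning on $\mathbf X_S$ thus keeps the terms of (5) orthogonal, and multiplies their squared norms by $(1-t^2)^{2a_1}$.

Before conditioning, these squared norms are $\prod_i\binom{2a_i}{a_i}$. They are proportional to the Dirichlet-multinomial probabilities with $m$ trials and all parameters $1/2$. Under that distribution, $a_1$ is binomial$(m,B)$ given $B\sim\mathrm{Beta}(1/2,(p-1)/2)$, where $B=1$ if $p=1$. Consequently

$$\|E(\chi_{V,m}|\mathbf X_S)\|^2=E(1-t^2)^{2a_1}\le E(1-\delta^2)^{a_1}=E(1-\delta^2B)^m\to0.\qquad\square$$

### 3.3. Sharpness

Fix $n\ge2$, $\epsilon\in(0,1)$ and $c_1,\ldots,c_n>0$. Let $d=2^n-1$, and split $\mathbb R^d$ into orthogonal subspaces $V_1,\ldots,V_n$ with $\dim V_j=2^{j-1}$. Choose distinct $m_j$ so large that the bound in Lemma 2, with $V=V_j$ and $\delta=n^{-1/2}$, is at most $\epsilon$. Set

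$$Y=\mu(\mathbf X)=\sum_{j=1}^n\sqrt{c_j}\,\chi_{V_j,m_j}(\mathbf X).$$

The summands belong to different chaoses, so

$$R(S)=\sum_jc_j\big(1-\|E(\chi_{V_j,m_j}|\mathbf X_S)\|^2\big).$$

Put $k(j)=d-2^{j-1}$. The choice $S=V_j^\perp$ shows that $r_{k(j)}\le c_j$.

Consider any hierarchy. Let $C_j$ be the set of indices $l$ for which $S_{k(j)}^\perp$ contains a unit vector $\mathbf v$ with $|P_{V_l}\mathbf v|\ge n^{-1/2}$. Nestedness gives $C_1\subset\cdots\subset C_n$. The dimension of $S_{k(j)}^\perp$ exceeds that of $V_1+\cdots+V_{j-1}$, so it contains a unit vector orthogonal to that sum. Therefore $\max C_j\ge j$. By Lemma 2,

$$R(S_{k(j)})\ge(1-\epsilon)s(j),\qquad\text{where } s(j)=\sum_{l\in C_j}c_l.\tag{6}$$

This reduces the problem to online bidding, whose optimal constants are 4 and $e$ (Chrobak et al., 2008). We include the two short arguments.

Take $c_j=\lambda^j$ with $\lambda>1$. Define $l_0=0$ and $l_i=\max C_{l_{i-1}+1}$, stopping when $l_\nu=n$. The $l_i$ are strictly increasing. Put $b_i=\lambda^{l_i}$ and $B_i=b_1+\cdots+b_i$. Then

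$$s(j)\ge B_i\qquad\text{whenever } j>l_{i-1}.\tag{7}$$

Suppose the hierarchy has price at most $C$, where $1\le C<4$. We may choose $\lambda$ and $\epsilon$ in advance so that $A=C\lambda/(1-\epsilon)<4$. Relations (6) and (7), with $j=l_{i-1}+1$, give $B_i\le Ab_{i-1}$ for $1\le i\le\nu$. In particular, $\lambda^n=b_\nu\le A^\nu$. The ratios $x_i=B_i/B_{i-1}$, $2\le i\le\nu$, exceed 1 and satisfy

$$x_2\le A,\qquad x_{i+1}\le A(1-1/x_i)\le(A/4)x_i.$$

So $\nu$ is bounded in terms of $A$ alone. For large $n$ this contradicts $\lambda^n\le A^\nu$, and hence 4 is sharp.

Next take $w_{k(j)}=1/c_j$, and let all other weights be zero. Then $\sum_kw_kr_k\le n$. By (7) and the inequality $x\ge e\log x$,

$$\sum_{j=1}^n\frac{s(j)}{c_j}\ge\sum_{i=1}^\nu b_i\sum_{j=l_{i-1}+1}^n\lambda^{-j}
=\frac1{\lambda-1}\sum_{i=1}^\nu\Big(\frac{b_i}{b_{i-1}}-\frac{b_i}{\lambda^n}\Big)
\ge\frac{en\log\lambda}{\lambda-1}-\frac{\lambda}{(\lambda-1)^2}.$$

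The last bound holds for every hierarchy. Divide by $n$, use (6), and let $n\to\infty$, $\lambda\downarrow1$ and $\epsilon\downarrow0$, in that order. This shows that $e$ is sharp and completes the proof of Theorem 1. $\square$

**Remark 3.1.** For normal covariates in $\mathbb R^3$, the supremum of $\rho_3(Y,\mathbf X)$ is the golden ratio $\phi$. A hierarchy through $T_1$ has price at most $r_1/r_2$. By Lemma 1, some hierarchy through $T_2$ has price at most $1+r_2/r_1$ (price 1 if $r_2=0$). One of these is at most $\phi$. Conversely, take $n=2$, $c_1=1$ and $c_2=\phi$ in (6). Either $2\in C_1$ and $s(1)\ge\phi c_1$, or $C_2=\{1,2\}$ and $s(2)=\phi c_2$.

### 3.4. Proof of Proposition 2.1

Let $\mathbf e_1,\ldots,\mathbf e_d$ be the coordinate vectors and let $V=\mathcal M(\mathbf e_1,\mathbf e_2)$. Choose $a_3>\cdots>a_d>0$ with $\sum_i a_i^2=\epsilon/2$. By Lemma 2 there is $m\ge2$ with $\tau=\|E(\chi_{V,m}|X_1)\|^2<a_d^2$. Set

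$$Y=\mu(\mathbf X)=\chi_{V,m}(\mathbf X)+\sum_{i=3}^da_iH_2(X_i)/\sqrt2.$$

The plane $V$ explains a fraction $1/(1+\epsilon/2)>1-\epsilon$ of the variance.

Suppose the directions chosen so far span $\mathcal M(\mathbf e_3,\ldots,\mathbf e_{j-1})$, where $3\le j\le d$ and the span is zero for $j=3$. In (2) we may restrict $\mathbf b$ to unit vectors orthogonal to this span. With $t=|P_V\mathbf b|^2$, adding $\mathbf b$ increases the explained variance by

$$\tau t^{2m}+\Big(\sum_{i\ge j}a_ib_i^2\Big)^2\le\tau t+a_j^2(1-t)\le a_j^2.$$

The value $a_j^2$ is reached only at $\mathbf b=\pm\mathbf e_j$. Thus the first $d-2$ directions span $V^\perp$, and any further direction adds at most $\tau$. The explained variance is then at most $\epsilon/2+\tau<\epsilon$, while $\operatorname{Var}\mu(\mathbf X)>1$. $\square$

## 4. Proof of Theorem 2

### 4.1. The upper bound

The independence used in Lemma 1 is no longer available, and we use rotations in its place. Let $G_S$ be the group of orthogonal matrices that fix $S$ pointwise, and define

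$$D(S)=\sup_{\mathbf O\in G_S}\|\mu-\mu\circ\mathbf O\|.$$

Since $E(Y|\mathbf X_S)$ is invariant under $G_S$,

$$D(S)\le2R(S)^{1/2}.\tag{8}$$

The case $K=1$ is trivial, so let $2\le K\le d/2$. Set

$$q=d-2K+1,\qquad L=\lceil(K-1)/q\rceil\le d/q.$$

**Lemma 3.** *Let $\mathbf X$ be spherically symmetric, and let $1\le\dim T<\dim S\le K$. There is $T'\subset S$ with $\dim T'=\dim T$ such that*

$$D(T')\le2D(S)+D(T),\tag{9}$$

$$R(T')^{1/2}\le6\sqrt L\,\big(D(S)+R(T)^{1/2}\big).\tag{10}$$

The factor $\sqrt L$ is absent from (9), and (10) involves $S$ only through $D(S)$. This is what prevents the loss from compounding along a hierarchy.

*Proof.* Put $k=\dim T$ and $m=\dim S$. Let $\mathbf t_1,\ldots,\mathbf t_k$ be an orthonormal basis of $T$ consisting of eigenvectors of $P_TP_SP_T$. Their projections on $S$ are mutually orthogonal, as are their projections on $S^\perp$. Both $S$ and $S^\perp$ have dimension at least $k$. Hence there are orthonormal vectors $\mathbf s_i\in S$ and $\mathbf n_i\in S^\perp$, and angles $\theta_i\in[0,\pi/2]$, with

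$$\mathbf t_i=\cos\theta_i\,\mathbf s_i+\sin\theta_i\,\mathbf n_i,\qquad i=1,\ldots,k.$$

Define

$$T'=\mathcal M(\mathbf s_1,\ldots,\mathbf s_k),\qquad F=S\cap T'^\perp,\qquad W=\big(S+\mathcal M(\mathbf n_1,\ldots,\mathbf n_k)\big)^\perp.$$

Both $F$ and $W$ are orthogonal to $T$ and to $T'$. Also $\dim W=d-m-k\ge q$. Because $m\le d/2$, we have $\dim W\ge m-k=\dim F$ as well.

*Proof of (9).* Let $\mathbf O\in G_{T'}$. Then $\mathbf OF\subset F\oplus S^\perp$, and $P_{S^\perp}\mathbf OF$ has dimension at most $\dim W$. Some $\mathbf O_1\in G_S$ maps the latter subspace into $W$, so that $\mathbf O_1\mathbf OF\subset F\oplus W$.

Extend the restriction of $\mathbf O_1\mathbf O$ to $F$ to an orthogonal map $\mathbf O_2$ that preserves $F\oplus W$ and is the identity on its orthogonal complement. Then $\mathbf O_2\in G_T$. The matrix $\mathbf O_3=\mathbf O_2^{-1}\mathbf O_1\mathbf O$ fixes both $F$ and $T'$ pointwise, so $\mathbf O_3\in G_S$. Now (9) follows from $\mathbf O=\mathbf O_1^{-1}\mathbf O_2\mathbf O_3$ and the triangle inequality.

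*Proof of (10).* Let $\varphi$ be the average of $\mu\circ\mathbf O$ over Haar measure on $G_S$. It is $G_S$-invariant, and $\|\mu-\varphi\|\le D(S)$. Write

$$E(Y|\mathbf X_T)=h(\mathbf X)=H(\mathbf t_1^T\mathbf X,\ldots,\mathbf t_k^T\mathbf X),\qquad \eta=\|\varphi-h\|\le D(S)+R(T)^{1/2}.$$

For $I\subset\{1,\ldots,k\}$, let $\mathbf Q_I$ rotate each plane $\mathcal M(\mathbf s_i,\mathbf n_i)$, $i\in I$, so as to take $\mathbf s_i$ to $\mathbf t_i$. Let it be the identity on the orthogonal complement of these planes. Put $\Gamma(\mathbf Q)=\|\varphi-\varphi\circ\mathbf Q\|^2$.

We first show that

$$\Gamma(\mathbf Q_I)\le16\eta^2\qquad\text{if } I\text{ has at most } q\text{ elements}.\tag{11}$$

Choose orthonormal vectors $\mathbf w_i\in W$, $i\in I$, and set $\gamma_i=\cos\theta_i/(1+\cos\theta_i)$. Let $\mathbf O_I\in G_S$ rotate only the planes $\mathcal M(\mathbf n_i,\mathbf w_i)$, $i\in I$, with

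$$\mathbf O_I^T\mathbf n_i=\gamma_i\mathbf n_i+(1-\gamma_i^2)^{1/2}\mathbf w_i.$$

For $i\in I$,

$$\mathbf t_i^T\mathbf O_I^T\mathbf t_i=\cos^2\theta_i+\gamma_i\sin^2\theta_i=\cos\theta_i=\mathbf t_i^T\mathbf Q_I^T\mathbf t_i.$$

For $i\notin I$ both matrices fix $\mathbf t_i$. For $i\ne j$, both $\mathbf t_j^T\mathbf O_I^T\mathbf t_i$ and $\mathbf t_j^T\mathbf Q_I^T\mathbf t_i$ vanish. Thus the two lists of $2k$ vectors

$$(\mathbf t_i,\ \mathbf O_I^T\mathbf t_i)_{i\le k}\qquad\text{and}\qquad(\mathbf t_i,\ \mathbf Q_I^T\mathbf t_i)_{i\le k}$$

have the same Gram matrix. By spherical symmetry, the corresponding lists of linear forms in $\mathbf X$ have the same distribution. Since $\varphi\circ\mathbf O_I=\varphi$, it follows that

$$\|h-h\circ\mathbf Q_I\|=\|h-h\circ\mathbf O_I\|\le2\eta.$$

Replacing $h$ by $\varphi$ on the left adds at most $2\eta$, which gives (11).

We next show that, for disjoint $I$ and $J$,

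$$\Gamma(\mathbf Q_{I\cup J})\le\Gamma(\mathbf Q_I)+\Gamma(\mathbf Q_J).\tag{12}$$

The matrices $\mathbf Q_I$ and $\mathbf Q_J$ commute, and their product is $\mathbf Q_{I\cup J}$. The reflection that changes the signs of $\mathbf n_j$, $j\in J$, belongs to $G_S$ and conjugates $\mathbf Q_I\mathbf Q_J$ to $\mathbf Q_I\mathbf Q_J^{-1}$. Therefore $\Gamma(\mathbf Q_I\mathbf Q_J)=\Gamma(\mathbf Q_I\mathbf Q_J^{-1})$.

These two numbers are the squared diagonals of the quadrilateral with vertices

$$\varphi,\qquad\varphi\circ\mathbf Q_I,\qquad\varphi\circ\mathbf Q_I\mathbf Q_J,\qquad\varphi\circ\mathbf Q_J.$$

Its squared sides sum to $2\Gamma(\mathbf Q_I)+2\Gamma(\mathbf Q_J)$. For any quadrilateral $f_1,f_2,f_3,f_4$ in a Hilbert space, the sum of squared sides exceeds the sum of squared diagonals by $\|f_1-f_2+f_3-f_4\|^2\ge0$. This proves (12).

Split $\{1,\ldots,k\}$ into at most $L$ sets of size at most $q$, and let $\mathbf Q=\mathbf Q_{\{1,\ldots,k\}}$. By (11) and (12), $\Gamma(\mathbf Q)\le16L\eta^2$. Since $\mathbf Q^T\mathbf t_i=\mathbf s_i$, the function $h\circ\mathbf Q$ depends only on $\mathbf X_{T'}$. Hence

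$$R(T')^{1/2}\le\|\mu-h\circ\mathbf Q\|\le D(S)+4\sqrt L\,\eta+\eta,$$

which implies (10). $\square$

To construct the hierarchy, round each $r_k^{1/2}$, $k\le K$, up to an integer power of 4, leaving zeros unchanged. As in Section 3.1, let $u_1<\cdots<u_n$ be the distinct rounded values, and let $k_i$ be the smallest order with value $u_i$. Set $S_{k_1}=T_{k_1}$. Obtain $S_{k_i}$ from Lemma 3 with $S=S_{k_{i-1}}$ and $T=T_{k_i}$, and complete the chain to a hierarchy of order $K$.

By (8), (9) and $u_{i-1}\le u_i/4$, induction gives $D(S_{k_i})\le4u_i$. Then (10) gives, for $i\ge2$,

$$R(S_{k_i})^{1/2}\le6\sqrt L\,(4u_{i-1}+u_i)\le12\sqrt L\,u_i.$$

The final bound is immediate for $i=1$. If $r_k^{1/2}$ rounds to $u_i$, then $S_k\supset S_{k_i}$ and $u_i\le4r_k^{1/2}$. Thus $R(S_k)\le48^2L\,r_k$, which is the upper bound in (3).

**Remark 4.1.** If $\mathbf X$ is uniform on a sphere, the function $\varphi$ depends only on $\mathbf X_S$, so $R(S)\le D(S)^2$. The same construction then has price at most 256 for every $K\le d/2$. The growth in (3) therefore requires a random radius.

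### 4.2. The lower bound for $K\le d/2$

Every price is at least 1, and $d/q$ is bounded if $d$ is bounded or $K<d/4$. So it suffices to treat $d/4\le K\le d/2$ with $d$ larger than an absolute constant.

Split $\mathbb R^d$ into orthogonal subspaces $S$, $T$, $W$ of dimensions $K$, $K-1$, $q$. Set $\alpha=(K-1)/d$ and $\beta=K/d$. Let $\mathbf U$ be uniform on the unit sphere. Its projection on any $(K-1)$-dimensional subspace has density

$$p(\mathbf y)=p_0(1-|\mathbf y|^2)^\gamma,\quad|\mathbf y|<1,\qquad\gamma=(d-K-1)/2\ge d/8.$$

Put $\kappa=p_0(1-\alpha)^\gamma$. Let $\mathbf Z\sim N_d(\mathbf 0,\sigma^2\mathbf I)$, where $\sigma$ will be large, and set $\lambda=\kappa(2\pi\sigma^2)^{(K-1)/2}$. Take $\mathbf X$ to be the mixture of $\mathbf U$ and $\mathbf Z$ with weights proportional to $1$ and $\lambda$.

After multiplication by $\lambda$, the $(K-1)$-dimensional marginal densities of $\mathbf Z$ equal $\kappa e^{-|\mathbf y|^2/2\sigma^2}$. The $K$-dimensional ones are at most $\kappa(2\pi\sigma^2)^{-1/2}$. Thus, on the unit ball, the normal component stays visible in $K-1$ dimensions and disappears in $K$ dimensions as $\sigma\to\infty$.

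Define

$$Y=\mu(\mathbf X),\qquad\mu(\mathbf x)=\big(|\mathbf x_S|^2-\beta-d^{-1/2}\big)_+\,\mathbf 1\{|\mathbf x_S|\le1\}.$$

Then $R(S)=0$. If $R(S')=0$, the normal component forces $\mu$ to be invariant, Lebesgue almost everywhere, under translations by $S'^\perp$. As $\mu$ is a nonzero, compactly supported function of $\mathbf x_S$, this implies $S\subset S'$. Hence every hierarchy of order $K$ with finite price has $S_K=S$. We show that $T$ is much better than any $(K-1)$-dimensional subspace of $S$.

*The error of $T$.* Use the predictor $h(\mathbf x)=(\alpha-d^{-1/2}-|\mathbf x_T|^2)_+$. Since $\alpha+\beta+q/d=1$,

$$|\mu(\mathbf U)-h(\mathbf U)|\le\big||\mathbf U_W|^2-q/d\big|.$$

The variable $|\mathbf U_W|^2$ has mean $q/d$ and variance $2q(d-q)/\{d^2(d+2)\}\le2q/d^2$.

Both $\mu$ and $h$ take values in $[0,1]$, so $(\mu-h)^2\le\mu^2+h^2$. For large $\sigma$ we have $\lambda E\mu(\mathbf Z)^2\le d^{-2}$. On the set $|\mathbf y|^2\le\alpha-d^{-1/2}$, we have $\kappa\le(1+d^{-1/2})^{-\gamma}p(\mathbf y)$. Therefore, for large $d$,

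$$\lambda Eh(\mathbf Z)^2\le(1+d^{-1/2})^{-d/8}\le d^{-2}.$$

Adding the three contributions,

$$(1+\lambda)\,r_{K-1}\le(1+\lambda)R(T)\le4q/d^2.\tag{13}$$

*The error of a subspace of $S$.* Let $T'\subset S$ have dimension $K-1$, and write $\mathbf x_S=(\mathbf y,z)$ with $\mathbf y=\mathbf x_{T'}$. Set

$$A=\{\mathbf y:\ \alpha+3d^{-1/2}\le|\mathbf y|^2\le1\}.$$

On $A$ we have $p\le\kappa$. Also, $\mathbf U_{T'}\in A$ implies $\mu(\mathbf U)\ge d^{-1/2}$.

Restrict the normal component to the event $|z|>1$, on which $\mu=0$. For large $\sigma$, the resulting subdensity of $\mathbf y$, multiplied by $\lambda$, is at least $\kappa/2\ge p/2$ on $A$. For any predictor $H(\mathbf X_{T'})$ it follows that

$$\begin{aligned}(1+\lambda)E\big(\mu(\mathbf X)-H(\mathbf X_{T'})\big)^2&\ge E\Big[\mathbf 1_A(\mathbf U_{T'})\Big\{\big(\mu(\mathbf U)-H(\mathbf U_{T'})\big)^2+\tfrac12H(\mathbf U_{T'})^2\Big\}\Big]\\&\ge\frac{P(\mathbf U_{T'}\in A)}{3d}.\end{aligned}\tag{14}$$

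The second step uses $(a-b)^2+b^2/2\ge a^2/3$.

The variable $|\mathbf U_{T'}|^2$ has the $\mathrm{Beta}((K-1)/2,(d-K+1)/2)$ distribution. Along any sequence with $d\to\infty$ and $K/d\to a\in[1/4,1/2]$, the variable $\sqrt d\,(|\mathbf U_{T'}|^2-\alpha)$ converges in distribution to $N(0,2a(1-a))$. By compactness of $[1/4,1/2]$, there is an absolute $c_1>0$ with $P(\mathbf U_{T'}\in A)\ge c_1$ for all large $d$ and all $K$ under consideration.

By (13) and (14), every hierarchy of order $K$ has price at least $c_1d/(12q)$. This proves the lower bound in (3).

### 4.3. The case $K>d/2$

Since $\rho(d,K)$ is nondecreasing in $K$ and $d-1>d/2$, we may assume $K\le d-1$. Let $\dim S=K$ and $k=d-K$, so that $1\le k<K$. Let $\mathbf X$ be the mixture of $\mathbf U$ and $N_d(\mathbf 0,\mathbf I)$ with weights $1-\epsilon$ and $\epsilon$. Set

$$Y=|\mathbf X_S|^2\,\mathbf 1\{|\mathbf X_S|\le1\}.$$

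As in Section 4.2, $S$ is the central mean subspace, and a hierarchy of finite price must have $S_K=S$.

The predictor $(1-|\mathbf X_{S^\perp}|^2)_+$ is exact on the sphere and errs by at most 1 elsewhere. Hence $r_k\le\epsilon$. On the other hand, for any $k$-dimensional $T'\subset S$,

$$|\mathbf U_S|^2=|\mathbf U_{T'}|^2+(1-|\mathbf U_{T'}|^2)B,$$

where $B\sim\mathrm{Beta}((K-k)/2,(d-K)/2)$ is independent of $\mathbf U_{T'}$. Thus $R(T')\ge(1-\epsilon)v$, where

$$v=E(1-|\mathbf U_{T'}|^2)^2\,\operatorname{Var}B>0$$

depends only on $d$ and $K$. Every hierarchy of order $K$ therefore has price at least $(1-\epsilon)v/\epsilon$. Letting $\epsilon\downarrow0$ completes the proof. $\square$

## 5. Related Methods and Open Problems

Three kinds of methods produce nested subspaces. The first adds one direction at a time. It includes the joint projective directions of Akritas (2016), and the successive direction extraction of Yin et al. (2008), which aims at the whole central subspace under elliptical predictors. Lemma 1 extends the inequality behind the normal case of Theorem 1 in Akritas (2016), where $S$ is an exact index space and so $R(S)=0$.

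The second kind uses the eigenvectors of $\mathbf H=E(\nabla\mu\nabla\mu^T)$. For standard normal covariates and weakly differentiable $\mu$ with square integrable gradient, it rests on the bound $R(S)\le\operatorname{tr}(P_{S^\perp}\mathbf H)$; see Constantine et al. (2014) and Zahm et al. (2020). If $\mu$ is a polynomial of degree $m$, a Hermite expansion gives $\operatorname{tr}(P_{S^\perp}\mathbf H)\le mR(S)$. The eigenvectors then have price at most $m$. This is the counterpart of the guarantee for the higher-order singular value decomposition (De Lathauwer et al., 2000), which Fahrbach and Ghadiri (2025) showed to be tight. Theorem 1 removes both the dependence on the degree and the need for derivatives, although its construction requires the optimal subspaces $T_k$.

The third kind optimizes over all the nested subspaces at once (Pennec, 2018; Szwagier and Pennec, 2025). Part 2 of Theorem 1 bounds what is lost by minimizing an accumulated unexplained variance in a regression with normal covariates.

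The term price of hierarchy is taken from the clustering literature; see Arutyunova and Röglin (2022), who show that it equals 4 for the discrete $k$-center objective. The passage from a nesting inequality to a hierarchy, by deterministic or randomized rounding, is due to Lin et al. (2010). The bidding bounds in Section 3.3 are known; see Chrobak et al. (2008). What is added here are the nesting inequalities for conditional expectations, the regressions that show them to give sharp bounds, and the threshold at $d/2$ with its rate.

Several questions remain open. We do not know the exact normal price for a fixed $d\ge4$, and the constants in (3) are far apart. Nor do we know whether a dimension-free price holds for covariates with independent non-normal coordinates. Finally, it would be useful to identify classes of regression functions for which a hierarchy of bounded price can be computed and estimated efficiently.

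## References

Akritas, M. G. (2016). Projection pursuit multi-index (PPMI) models. *Statistics and Probability Letters*, **114**, 99–103.

Arutyunova, A. and Röglin, H. (2022). The price of hierarchical clustering. arXiv:2205.01417.

Chrobak, M., Kenyon, C., Noga, J. and Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica*, **50**, 455–478.

Constantine, P. G., Dow, E. and Wang, Q. (2014). Active subspace methods in theory and practice: applications to kriging surfaces. *SIAM Journal on Scientific Computing*, **36**, A1500–A1524.

Cook, R. D. and Li, B. (2002). Dimension reduction for conditional mean in regression. *Annals of Statistics*, **30**, 455–474.

De Lathauwer, L., De Moor, B. and Vandewalle, J. (2000). A multilinear singular value decomposition. *SIAM Journal on Matrix Analysis and Applications*, **21**, 1253–1278.

Fahrbach, M. and Ghadiri, M. (2025). A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693.

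Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge.

Lin, G., Nagarajan, C., Rajaraman, R. and Williamson, D. P. (2010). A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing*, **39**, 3633–3669.

Pennec, X. (2018). Barycentric subspace analysis on manifolds. *Annals of Statistics*, **46**, 2711–2746.

Szwagier, T. and Pennec, X. (2025). Nested subspace learning with flags. arXiv:2502.06022.

Yin, X., Li, B. and Cook, R. D. (2008). Successive direction extraction for estimating the central subspace in a multiple-index regression. *Journal of Multivariate Analysis*, **99**, 1733–1757.

Zahm, O., Constantine, P. G., Prieur, C. and Marzouk, Y. M. (2020). Gradient-based dimension reduction of multivariate vector-valued functions. *SIAM Journal on Scientific Computing*, **42**, A534–A558.
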